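# Convergence of the logarithm of the characteristic polynomial of tilted Dyson Brownian motion to the sine-Gordon field for β > 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\beta>2$, and tilt the stationary circular Dyson Brownian motion with $n$ particles, over a finite time interval, by the potential $\mu n^{2/\beta-1}\cos n\theta$. We prove that the logarithm of its characteristic polynomial converges in Sobolev space to the sine-Gordon field on the cylinder with coupling $b^2=8\pi/\beta$. These couplings fill the interval $(0,4\pi)$. Every energy level of the associated Calogero–Sutherland gas converges to the corresponding level of the sine-Gordon Hamiltonian. For the same $\beta$, we show that a commensurate potential of depth $g\le1$ lowers the energy per particle by an amount of order $g^{\beta/(\beta-1)}$, uniformly in large $n$. The proofs use a factorisation of the Dyson semigroup through the ordinary heat semigroup, which may have other uses.

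## 1 Introduction

Hughes, Keating and O'Connell [2] showed that the logarithm of the characteristic polynomial of a Haar unitary matrix converges to a log-correlated Gaussian field. Along unitary Brownian motion $U_n(t)$ the limit is the Gaussian free field on the cylinder. This goes back to Spohn [3]. Bourgade and Falconet [4] extended it to multiplicative chaos, and Forkel and Sauzedde [1] proved the convergence in Sobolev spaces.

Forkel and Sauzedde observe that time and space play the same role for the limiting field, but not for finite $n$. One sign of this appears in the covariance formula used in their proof. A free field mode of frequency $k$ relaxes in time $1/k$, whereas $\operatorname{Tr}U_n^n$ relaxes in a time of order one. In this paper we identify this slow mode for Dyson Brownian motion with $\beta>2$: it is the cosine of the free field. Tilting by it turns the Gaussian limit into an interacting quantum field.

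The tilted process is the imaginary time evolution of the Calogero–Sutherland gas in a periodic potential with one well per particle. Haldane's theory of one-dimensional quantum liquids [5] predicts that such a gas is described by the sine-Gordon model. This prediction underlies the pinning transition [6], which has been observed with cold atoms [7]. The ground state energy is expected to be an anomalous power of the depth of the potential, as in the theory of Cross and Fisher [8].

The sine-Gordon field with $b^2<4\pi$ was constructed by Fröhlich [9]. The derivations from microscopic models that we know rest on free fermions. At $b^2=4\pi$, following the Coleman correspondence of Bauerschmidt and Webb [11], they were obtained for dimers by Mason [12] and by Berestycki, Mason and Rey [14], and for the Ising model by Park, Virtanen and Webb [13]. Junnila, Saksman and Webb [10] obtained the cosine of the field at one smaller coupling from the XOR-Ising model. Close to the free fermion point, renormalisation group methods give anomalous exponents in a periodic potential [15] and the equivalence with the Thirring model [16]. Here we obtain every $b^2\in(0,4\pi)$ from an interacting particle system, with no smallness condition on the interaction or on the sine-Gordon activity.

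The main difficulty is to bound exponential moments uniformly in $n$. We use a complex deformation in the spirit of McBryan and Spencer [18], adapted to the configuration at each scale. It is made possible by a factorisation of the semigroup, proved in the last section.

### 1.1 Context

Put $\alpha=2/\beta$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$, and write $\oint$ for the average over $\mathbb T$. For $n\geq2$, circular Dyson Brownian motion is the solution of
$$d\theta_j=\sqrt{2\alpha/n}\,dB_j+\frac1n\sum_{l\ne j}\cot\frac{\theta_j-\theta_l}2\,dt,\qquad 1\le j\le n.$$
We start it from its stationary density $\nu_n\propto\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^\beta$, and write $\mathbb P_n$ and $\mathbb E_n$ for its law and expectation. For $\beta=2$ it is the eigenangle process of unitary Brownian motion. Let
$$U_n=\operatorname{diag}(e^{i\theta_j}),\qquad S_k=\operatorname{Tr}U_n^k,\qquad z_n=(-1)^{n-1}\det U_n,$$
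$$\log p_n(t,x)=\sum_j\log\big(1-e^{i(\theta_j(t)-x)}\big)=-\sum_{k\ge1}\frac{S_k(t)}k e^{-ikx}.$$

Let $a_k$, $k\ge1$, be independent stationary complex Ornstein–Uhlenbeck processes with $\mathbb E[a_k(t)\overline{a_k(0)}]=\alpha ke^{-k|t|}$ and $\mathbb E[a_k(t)a_k(0)]=0$. Set $a_{-k}=\overline{a_k}$ and
$$X(t,x)=-\sum_{k\ge1}\frac{a_k(t)}ke^{-ikx}.$$
The space $H^s([0,T])\otimes H_0^{-\epsilon}(\mathbb T)$ has the norm
$$\Big\|\sum_{k\neq0} f_k(t)e^{-ikx}\Big\|^2=\sum_{k\ne0}|k|^{-2\epsilon}\Big(\int_0^T|f_k|^2dt+\int_0^T\!\!\int_0^T\frac{|f_k(t)-f_k(t')|^2}{|t-t'|^{1+2s}}\,dt\,dt'\Big).$$

**Theorem 1.1** (Forkel, Sauzedde [1]). *Let $\beta=2$, $T>0$, $0<s<\frac12$ and $\epsilon>s$. Then $\log p_n\to X$ in distribution in $H^s([0,T])\otimes H_0^{-\epsilon}(\mathbb T)$.*

We study the tilted laws
$$d\mathbb P_n^\mu=\frac1{Z_n(\mu)}\exp\Big(\mu\int_0^TV_n\,dt\Big)d\mathbb P_n,\qquad V_n=n^{\alpha-1}\Re S_n=n^{\alpha-1}\sum_j\cos n\theta_j .$$
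To describe their limit, let $\varphi$ be a stationary Brownian motion on $\mathbb T$ with generator $\alpha\partial_\varphi^2$, independent of the $a_k$. The field $\Phi=\varphi-2\Im X$ is a circle-valued free field. Locally it is $b$ times a standard free field, with $b^2=4\pi\alpha=8\pi/\beta$. For $\tau>0$ put
$$\Phi_\tau(x)=\varphi+2\Im\sum_{k\ge1}\frac{e^{-k\tau}}ka_ke^{-ikx},\qquad V^\tau=(2\sinh\tau)^{-\alpha}\oint\cos\Phi_\tau . \tag{1.1}$$
For $\beta>2$ the limit $M_T=\lim_{\tau\to0}\int_0^TV^\tau dt$ exists in $L^2$ and has all exponential moments. The *sine-Gordon measure* on $[0,T]\times\mathbb T$ is
$$d\mathbb P^\mu_{\rm SG}=Z(\mu)^{-1}e^{\mu M_T}\,d\mathbb P .$$

Let $-H_n$ be the generator of Dyson Brownian motion on symmetric functions, and let $-H$ be the generator of $(\varphi,(a_k))$. The *sine-Gordon Hamiltonian* is the form sum $H-\mu V$, where $V$ is the form $(F,G)\mapsto\lim_{\tau\to0}\mathbb E[V^\tau FG]$ on polynomials. The existence of these objects is classical, and also follows from Section 3. Let $\lambda_{n,k}(\mu)$ and $\lambda_k(\mu)$, $k\ge0$, be the eigenvalues of $H_n-\mu V_n$ and $H-\mu V$, in increasing order and with multiplicity.

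**Theorem 1.2** (Main Result). *Let $\beta>2$ and $\mu\in\mathbb R$, and put $\hat\mu=\Gamma(1+2/\beta)\,\mu$.*

1. *Let $T>0$, $0<s<\frac12$ and $\epsilon>s$. Then $Z_n(\mu)\to Z(\hat\mu)$. Moreover, the law of $\big(z_n,\ \log p_n,\ \int_0^TV_n\,dt\big)$ under $\mathbb P_n^\mu$ converges to the law of $\big(e^{i\varphi},\ X,\ \Gamma(1+2/\beta)M_T\big)$ under $\mathbb P_{\rm SG}^{\hat\mu}$, weakly on*
$$C([0,T])\times\big(H^s([0,T])\otimes H_0^{-\epsilon}(\mathbb T)\big)\times\mathbb R .$$
2. *For every $k\ge0$, $\lambda_{n,k}(\mu)\to\lambda_k(\hat\mu)$.*

Our estimates remain sharp when $\mu$ grows with $n$, up to the thermodynamic regime.

**Theorem 1.3.** *For each $\beta>2$ there are $c,C,\mu_0>0$ such that, whenever $\mu_0\le|\mu|\le n^{2-2/\beta}$,*
$$c\,|\mu|^{\beta/(\beta-1)}\le-\lambda_{n,0}(\mu)\le C\,|\mu|^{\beta/(\beta-1)} .$$

In the variables $y_j=n\theta_j$, conjugation by $\nu_n^{1/2}$ turns $(H_n-\mu V_n)/(\alpha n)$ into
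$$-\Delta_y+\frac{\beta(\beta-2)}{8n^2}\sum_{j<l}\sin^{-2}\frac{y_j-y_l}{2n}-g\sum_j\cos y_j,\qquad \mu=\alpha gn^{2-\alpha},$$
up to a constant independent of $g$. So for $0<g\le1$ and all large $n$, the potential lowers the ground state energy per particle by an amount comparable to $g^{\beta/(\beta-1)}$. This is the predicted anomalous exponent, in place of the exponent $2$ of perturbation theory. We do not determine the prefactor, and we do not prove a spectral gap in this regime.

**Remark 1.4.** Theorem 1.2 fails as stated for $\beta=2$. The formula of Bourgade and Falconet quoted in [1] gives $\mathbb E_n[S_n(t)\overline{S_n(0)}]=(1-e^{-2nt})/(2\sinh t)$. Hence the symmetric variable $\int_0^TV_n\,dt$ has variance $\sim\frac T2\log n$, and $Z_n(\mu)\to\infty$ for $\mu\neq0$. This is the first ultraviolet divergence of the sine-Gordon model, at $b^2=4\pi$. A renormalised statement is expected for $1<\beta\le2$, and is not proved here.

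The constant in $\hat\mu$ agrees with a theorem of Assiotis [17]. He shows that for $\beta>2$ the truncated pair correlation of $\mathrm{Sine}_\beta$ has the leading term $2\Gamma(1+2/\beta)^2(2\pi r)^{-4/\beta}\cos2\pi r$. We do not use that result.

## 2 Mathematical Preliminaries

From now on $\beta>2$, so $0<\alpha<1$. Constants $c,C$ depend only on $\beta$ unless stated otherwise.

### 2.1 Circular Dyson Brownian motion

With $\theta_{jl}=\theta_j-\theta_l$, the generator and the Dirichlet form are
$$L_n=-H_n=\frac\alpha n\Delta+\frac1n\sum_{j<l}\cot\frac{\theta_{jl}}2\,(\partial_j-\partial_l),\qquad \mathcal E_n(f,g)=\frac\alpha n\mathbb E_n[\nabla f\cdot\nabla g].$$
We write $\mathcal E_n(f)=\mathcal E_n(f,\bar f)$ and $\|f\|_+^2=\mathbb E_n|f|^2+\mathcal E_n(f)$. The dual norm is $\|\cdot\|_-$. The same notation without the index refers to $H$.

We use two classical facts [22, Chapters 4, 11 and 12]. First, the symmetric functions in $L^2(\nu_n)$ have an orthogonal basis of Jack polynomials, indexed by integers $\eta_1\ge\dots\ge\eta_n$. The polynomial with index $\eta$ is a combination of monomial symmetric functions whose exponents are dominated by $\eta$. It is an eigenfunction of $H_n$ with eigenvalue
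$$e(\eta)=\frac1n\Big(\alpha\sum_j\eta_j^2+\sum_{j<l}(\eta_j-\eta_l)\Big). \tag{2.1}$$
In particular, symmetric trigonometric polynomials form a core for $H_n$.

Second, for $a,a'>0$, Morris' formula states that the integral of $\prod_l\zeta_l^{(a-a')/2}|1+\zeta_l|^{a+a'}\prod_{k<l}|\zeta_k-\zeta_l|^\beta$ over $N$ unit circles is
$$\prod_{j=0}^{N-1}\big[\Gamma(1+a+j\beta/2)\,\Gamma(1+a'+j\beta/2)\big]^{-1}$$
times a factor depending only on $a+a'$, $\beta$ and $N$. Take $N=n-1$ and $\zeta_l=-e^{i(\theta_l-\theta_1)}$, and compare $(a,a')=(\frac\beta2-1,\frac\beta2+1)$ with $(\frac\beta2,\frac\beta2)$. For $w=e^{in\theta_1}\overline{z_n}$ this gives
$$\gamma_n:=\mathbb E_n w=\prod_{j=1}^{n-1}\frac j{j+\alpha}\sim\Gamma(1+\alpha)\,n^{-\alpha}. \tag{2.2}$$

We also need the Heckman–Opdam extension of $L_n$ to non-symmetric functions,
$$\mathcal L_n=L_n-\frac1n\sum_{j<l}\frac{1-s_{jl}}{2\sin^2(\theta_{jl}/2)},$$
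where $s_{jl}$ exchanges $\theta_j$ and $\theta_l$. It is symmetric in $L^2(\nu_n)$. By (5.1) below, it preserves trigonometric polynomials of bounded degree in each variable, so $P_t=e^{t\mathcal L_n}$ is defined on them. For symmetric $f$ we have $\mathcal L_nf=L_nf$, and differentiation gives $\partial_jL_nf=\mathcal L_n\partial_jf$. Thus
$$\partial_jP_tf=P_t\partial_jf\qquad(f\text{ symmetric}). \tag{2.3}$$
Proposition 5.1 shows that $P_t$ extends to a Markov operator on $C(\mathbb T^n)$, and that
$$|P_tf(\theta+iu)|\le e^{n|u|^2/(4\alpha t)}\,P_t|f|(\theta),\qquad u\in\mathbb R^n. \tag{2.4}$$
If $\rho>0$ is a symmetric trigonometric polynomial, then (2.3) and the Cauchy–Schwarz inequality give $(\partial_jP_t\rho)^2\le P_t\rho\cdot P_t\big((\partial_j\rho)^2/\rho\big)$. Hence
$$\mathcal E_n\big(\sqrt{P_t\rho}\big)\le\mathcal E_n(\sqrt\rho). \tag{2.5}$$

### 2.2 Polynomials in the traces

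Let $\mathcal A_d$ be the span of the monomials $e^{im\varphi}\prod_{k\ne0}a_k^{r_k}$ with $|m|\le d$ and $\sum|k|r_k\le d$, and let $\mathcal A=\bigcup_d\mathcal A_d$. Let $J_n$ be the substitution $e^{i\varphi}\mapsto z_n$, $a_k\mapsto S_k$. Denote by $\Pi_{n,d}$ and $\Pi_d$ the orthogonal projections onto $J_n\mathcal A_d$ and $\mathcal A_d$. Part (i) of the next lemma is essentially known [3, 23].

**Lemma 2.1.** *(i) For $F,G\in\mathcal A$ we have $\mathbb E_nJ_nF\to\mathbb EF$ and $\mathcal E_n(J_nF,J_nG)\to\mathcal E(F,G)$. The process $(z_n,S_1,\dots,S_d)$ converges in distribution to $(e^{i\varphi},a_1,\dots,a_d)$, uniformly on $[0,T]$.*

*(ii) $\Pi_{n,d}$ commutes with $H_n$, and $H_n\ge\alpha d/2$ on its kernel. The same holds for $\Pi_d$ and $H$.*

*Proof.* Direct computation gives, for $k\ge1$,
$$L_nS_k=-kS_k-\frac kn\sum_{l=1}^{k-1}S_lS_{k-l}+\frac{(1-\alpha)k^2}nS_k. \tag{2.6}$$
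Also $L_nz_n^m=-\alpha m^2z_n^m$, $\nabla z_n\cdot\nabla S_k=-kz_nS_k$ and $\nabla S_k\cdot\nabla S_l=-klS_{k+l}$, where $S_0=n$. Therefore
$$H_nJ_n=J_n(H+H'/n),$$
where $H'$ does not depend on $n$, and both $H$ and $H'$ preserve each $\mathcal A_d$.

The functional $\mathbb E_nJ_n$ on $\mathcal A_d$ maps $1$ to $1$ and vanishes on the range of $H+H'/n$. Since $\mathcal A_d=\mathbb C\oplus H\mathcal A_d$, it converges to $\mathbb E$. The Dirichlet forms then converge. By the Markov property so do all moments at several times, and these determine the limit. Tightness follows from Kolmogorov's criterion, because the drifts have bounded fourth moments and the diffusion coefficients are bounded.

For (ii), the space $J_n\mathcal A_d$ is invariant under $H_n$, which gives the commutation. Suppose that $e(\eta)\le\alpha d/2$, and let $m$ be an integer median of $\eta$. By (2.1),
$$\tfrac12\alpha m^2\le e(\eta),\qquad \tfrac12\sum_j|\eta_j-m|\le e(\eta).$$
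So $|m|\le d$ and $\sum_j|\eta_j-m|\le d$. By convexity, the last bound also holds for all exponents dominated by $\eta$. By inclusion–exclusion, the corresponding monomial symmetric functions lie in $J_n\mathcal A_d$. Hence so does the Jack polynomial. For $H$, use the Hermite basis. ∎

### 2.3 A local law for states of finite energy

For $\tau>0$ let
$$c_\tau(x)=\coth\frac{\tau-ix}2,\qquad K_\tau(x)=\Re c_\tau(x)=\frac{\sinh\tau}{\cosh\tau-\cos x},$$
$$m_\tau(x)=\frac1n\sum_jc_\tau(\theta_j-x)=1+\frac2n\sum_{k\ge1}e^{-k\tau}S_ke^{-ikx}.$$
The Poisson kernel $K_\tau$ has its maximum at $0$. This maximum is at least $2/\tau$, and is at most $3/\tau$ if $\tau\le1$. Writing a dot for $\partial_\tau$, we have
$$|\partial_xc_\tau|=|\dot c_\tau|=\frac1{\cosh\tau-\cos x}\le\min\Big(\frac{K_\tau}\tau,\frac2{\tau^2}\Big),\qquad K_\tau(y+x)\le e^{|x|/\tau}K_\tau(y). \tag{2.7}$$
The next lemma is a weighted version of the loop equation approach to local laws, for which see [24].

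**Lemma 2.2.** *Let $\psi$ be smooth and real with $\mathbb E_n\psi^2=1$, and let $\tau>0$. Then $\mathbb E_n[\psi^2Y]\le Cn^{-2}(\tau^{-2}+\mathcal E_n(\psi))$, both for $Y=Q_\tau:=\oint|m_\tau-1|^2(1+\Re m_\tau)$ and for*
$$Y=\frac1n\sum_j\sup_{|x-\theta_j|\le\tau}\big(|m_\tau(x)-1|^2+\tau^2|\dot m_\tau(x)|^2\big).$$

*Proof.* We have $m_{2\tau}-1=K_\tau*(m_\tau-1)$ and $\frac1n\sum_jK_\tau(\theta_j-\cdot)=\Re m_\tau$. By Jensen's inequality,
$$\frac1n\sum_j|m_{2\tau}(\theta_j)-1|^2\le Q_\tau. \tag{2.8}$$
With (2.7), the same argument bounds the second choice of $Y$ by $CQ_{\tau/2}$. It remains to bound $q=\mathbb E_n[\psi^2Q_\tau]$.

Let $h(x)=\sum_{k\ge1}k^{-1}e^{-k\tau}S_ke^{-ikx}$. By (2.6),
$$H_nh=\frac n4(m_\tau^2-1)+\frac{1-\alpha}2\dot m_\tau .$$
Multiply by $\psi^2(\overline{m_\tau}-1)$, apply $\oint$ and $\mathbb E_n$, and take real parts. The first term on the right gives $nq/4$. The second gives at most $\sqrt q/(2\tau)$ in modulus, since $|\dot m_\tau|\le\Re m_\tau/\tau$ and $\oint\Re m_\tau=1$. On the left we integrate by parts and use
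$$\oint\partial_jh\,\overline{\partial_jm_\tau}=\frac1{2n\sinh^2\tau},\qquad \oint\partial_jh\,(\overline{m_\tau}-1)=i\big(\overline{m_{2\tau}(\theta_j)}-1\big).$$
Together with (2.8), this gives
$$\frac{nq}4\le\frac{\sqrt q}{2\tau}+\frac1{2n\tau^2}+2\sqrt{q\,\mathcal E_n(\psi)},$$
and the claim follows. ∎

Taking $\psi=1$ and $\tau=1/\ell$, we get
$$\sum_{k=1}^\ell\mathbb E_n|S_k|^2\le C\ell^2\qquad\text{for all }\ell\text{ and }n. \tag{2.9}$$

## 3 Proof of the main result Theorem 1.2

We first compute the limit of $V_n$ tested against polynomials. We then state an operator inequality, uniform in $n$, and deduce the theorem from it. The inequality controls both the exponential moments and the contribution of high energies. Its proof occupies the end of the section.

We use the following integration by parts. Put $x_k=\theta_k-\theta_1$. For a smooth function $v$ on $\mathbb T$, let $D_v=\sum_{k\geq2}(v(x_k)-v(0))\partial_k$. Then
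$$\mathbb E_n[D_vF+R_vF]=0,\qquad R_v=\sum_{k\ge2}v'(x_k)+\frac1{2\alpha}\sum_{k\ne l}\big(v(x_k)-v(x_l)\big)\cot\frac{x_k-x_l}2. \tag{3.1}$$

**Lemma 3.1.** *For $F\in\mathcal A$ the limit $V(F)=\lim_{\tau\to0}\mathbb E[V^\tau F]$ exists, and $\mathbb E_n[V_nJ_nF]\to\Gamma(1+\alpha)V(F)$.*

*Proof.* Let $F=e^{im\varphi}G(a)$ with $G=\prod a_k^{r_k}$. Call $F$ balanced if $m=-1$ and $\sum kr_k=0$. The Gaussian shift formula gives
$$(2\sinh\tau)^{-\alpha}\,\mathbb E[e^{i\Phi_\tau(x)}F]=1_{m=-1}\,e^{-\alpha\tau}\,\mathbb E\,G\big((a_k-\alpha\operatorname{sgn}(k)e^{-|k|\tau+ikx})_k\big).$$
Its average over $x$ vanishes unless $F$ is balanced. In that case it tends to
$$\omega(G):=\mathbb E\,G\big((a_k-\alpha\operatorname{sgn}k)_k\big).$$

For large $n$, rotation invariance shows that $\mathbb E_n[S_nJ_nF]$ also vanishes unless $F$ is balanced. In that case it equals $n\gamma_n\omega_n(G)$, where for any polynomial $G$ we put
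$$\omega_n(G)=\gamma_n^{-1}\mathbb E_n[w\,G(\tilde S)],\qquad\tilde S_k=e^{-ik\theta_1}S_k .$$
By (2.2) and complex conjugation, it suffices to prove that $\omega_n(G)\to\omega(G)$.

Apply (3.1) to $wG(\tilde S)$ with $v(x)=e^{ikx}$, $k\ne0$. We have
$$D_vw=i(n-\tilde S_k)w,\qquad D_v\tilde S_l=il(\tilde S_{k+l}-\tilde S_l),\qquad \tilde S_0=n.$$
As in (2.6), $R_v-\frac{in}\alpha\operatorname{sgn}(k)\tilde S_k$ is a polynomial in the $\tilde S_l$, $l\neq0$, with coefficients independent of $n$. The variables $|\tilde S_l|=|S_l|$ have bounded moments. Dividing by $n\gamma_n$, we obtain
$$\omega_n\big((a_k+\alpha\operatorname{sgn}k)G\big)=\alpha|k|\,\omega_n\big(\partial G/\partial a_{-k}\big)+O_{k,G}(n^{\alpha-1}).$$
The functional $\omega$ satisfies the same relation with no error, and $\omega_n(1)=\omega(1)=1$. Since $\alpha<1$, induction on the degree completes the proof. ∎

**Proposition 3.2.** *For all $n$, all $\tau\in(0,1]$ and all real $\psi$ in the form domain of $H_n$,*
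$$\big|\mathbb E_n[V_n\psi^2]\big|\le C\tau^{-\alpha}\big(\mathbb E_n\psi^2+\tau^2\mathcal E_n(\psi)\big). \tag{3.2}$$

*Proof of Theorem 1.2, assuming Proposition 3.2.*

*Step 1: the limiting objects.* By Lemmas 2.1 and 3.1, inequality (3.2) passes to the limit and holds for the form $V(FG)$ on $\mathcal A$. This form therefore extends to the form domain of $H$, with relative bound zero. So $H-\mu V$ is self-adjoint and bounded below, with compact resolvent. Taking $G=1$ shows that $\|V\|_-<\infty$.

Mehler's formula gives $e^{-tH}V^\tau=V^{\tau+t}$, whence $V^\tau=e^{-\tau H}V$. Thus $V^\tau\to V$ and $\Pi_dV\to V$ in $\|\cdot\|_-$. For any stationary reversible Markov process, the spectral theorem gives
$$\mathbb E\Big|\int_0^Tf\,dt\Big|^2\le C_T\|f\|_-^2. \tag{3.3}$$
Hence $M_T$ exists, and it is also the $L^2$ limit of $\int_0^T\Pi_dV\,dt$.

*Step 2: high energies.* Polarise (3.2) and take $\tau=d^{-1/2}$. By Lemma 2.1(ii),
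$$\big|\mathbb E_n[V_n\phi\psi]\big|\le Cd^{-(1-\alpha)/2}\|\phi\|_+\|\psi\|_+\qquad\text{if }\Pi_{n,d}\psi=0. \tag{3.4}$$
The same bound holds for $V$ and $\Pi_d$.

*Step 3: eigenvalues.* By (3.2), there is a number $B=B(\mu)$ such that $H_n-\mu V_n+B\ge\frac12(1+H_n)$ for all $n$. By (3.4), the operator $H_n-\mu\Pi_{n,d}V_n\Pi_{n,d}+B$ lies between $(1\pm\varepsilon_d)(H_n-\mu V_n+B)$, where $\varepsilon_d\to0$ independently of $n$. The same is true for the limiting operators.

The operator $H_n-\mu\Pi_{n,d}V_n\Pi_{n,d}$ is the direct sum of a matrix on $J_n\mathcal A_d$ and an operator bounded below by $\alpha d/2$. By Lemmas 2.1 and 3.1, the eigenvalues of this matrix converge to those of $H-\hat\mu\Pi_dV\Pi_d$ on $\mathcal A_d$. Part 2 follows from the min–max principle, letting $n\to\infty$ and then $d\to\infty$.

*Step 4: convergence without the tilt.* The Gram matrices on $J_n\mathcal A_d$ converge to an invertible matrix. By Lemma 3.1, we can therefore write $\Pi_{n,d}V_n=J_nv_{n,d}$ with $v_{n,d}\to\Gamma(1+\alpha)\Pi_dV$ in $\mathcal A_d$. By Lemma 2.1(i), the process $z_n$, the first $d$ Fourier modes of $\log p_n$, and $\int_0^T\Pi_{n,d}V_n\,dt$ converge jointly.

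We must show that the remainders tend to zero in $L^2$ as $d\to\infty$, uniformly in $n$. For the time integral, use (3.3) and then (3.4) with $\phi=1$. For $\log p_n$ we follow [1]. Reversibility gives
$$\mathbb E_n|S_k(t)-S_k(0)|^2\le\min\big(2\alpha k^2t,\ 4\mathbb E_n|S_k|^2\big).$$
Splitting the time integral at $1/k$, we find $\mathbb E_n\|S_k\|_{H^s}^2\le C_{s,T}\,k^{2s}(k+\mathbb E_n|S_k|^2)$. By (2.9), the modes $k>d$ contribute $O(d^{2s-2\epsilon})$ to $\mathbb E_n\|\log p_n\|^2$. The same holds for $X$. This proves part 1 for $\mu=0$.

*Step 5: the tilt.* The Feynman–Kac formula gives $Z_n(2\mu)\le e^{-T\lambda_{n,0}(2\mu)}\le e^{TB(2\mu)}$. So the weights $\exp(\mu\int_0^TV_n\,dt)$ are bounded in $L^2$, and hence uniformly integrable. Together with Step 4, this shows that $Z(\hat\mu)<\infty$ and proves part 1. ∎

Proposition 3.2 rests on the following pointwise estimate.

**Lemma 3.3.** *Let $1/n\le t\le1$ and $\delta_{j,\tau}=|m_\tau(\theta_j)-1|$. Then*
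$$|P_te^{in\theta_j}|\le C(nt)^{-\alpha}P_tY_j,\qquad Y_j=\exp\Big(\alpha\int_{1/n}^t\min(1,40\,\delta_{j,\tau})\frac{d\tau}\tau\Big).$$

*Proof.* In this proof we write $x_k=\theta_k-\theta_j$, $m_\tau=m_\tau(\theta_j)$ and $\delta_\tau=\delta_{j,\tau}$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac1{40}]$ and to $0$ on $[\frac1{20},\infty)$. Put $\chi_\tau=\chi(\delta_\tau)$, and define a smooth vector field on $\mathbb T^n$ by
$$u_k=\frac\alpha n\int_{1/n}^t\chi_\tau K_\tau(x_k)\,d\tau .$$

*The deformation.* The difference $u_{kl}=u_k-u_l$ vanishes when $\theta_k=\theta_l$. So for $0\le a\le1$ the function
$$\frac{\sin\frac12(\theta_{kl}+iau_{kl})}{\sin\frac12\theta_{kl}}=\cosh\frac{au_{kl}}2+i\cot\frac{\theta_{kl}}2\sinh\frac{au_{kl}}2$$
is smooth on $\mathbb T^n$, with positive real part. Let $W_a$ be the product over $k<l$ of the principal $\beta$-th powers of these functions. Away from collisions, $\nu_nW_a$ is the analytic continuation of $\nu_n$ to $\theta+iau$.

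For a trigonometric polynomial $G$, put $\tilde G_a=G(\theta+iau)\,\nu_nW_a$. Piola's identity gives
$$\partial_a\big[\tilde G_a\det(1+ia\nabla u)\big]=\operatorname{div}\big[i\tilde G_a\operatorname{adj}(1+ia\nabla u)\,u\big].$$
The vector field on the right is $C^1$ on the whole torus, so its divergence integrates to zero. Therefore
$$\mathbb E_nG=\mathbb E_n\big[G(\theta+iu)\,W_1\det(1+i\nabla u)\big]. \tag{3.5}$$
We take $G=e^{in\theta_j}P_tf$, with $f$ a trigonometric polynomial, and bound each factor.

*The exponential.* Since $K_\tau(0)\ge2/\tau$, we have $e^{-nu_j}\le\exp\big(-2\alpha\int\chi_\tau\frac{d\tau}\tau\big)$.

*The semigroup and the Jacobian.* On the support of $\chi_\tau$ we have $\sum_kK_\tau(x_k)\le2n$. By (2.7), the vector $(K_\tau(x_k))_k$ then has length at most $C\sqrt{n/\tau}$, its Jacobian matrix has Hilbert–Schmidt norm at most $C\sqrt{n/\tau^3}$, and $|\nabla\chi_\tau|\le C/\tau$. Integrating over $\tau$ gives
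$$|u|^2\le Ct/n,\qquad\|\nabla u\|_{\rm HS}\le C.$$
By (2.4), $|P_tf(\theta+iu)|\le CP_t|f|(\theta)$. For $A=1+i\nabla u$ we have
$$|\det A|^2\le e^{\operatorname{Tr}(A^*A-1)}=e^{\|\nabla u\|_{\rm HS}^2}\le C.$$

*The interaction.* The product formula for the sine gives $|\sin(x+iy)/\sin x|^2\le\exp(y^2/\sin^2x)$. Hence
$$\log|W_1|\le\frac1{8\alpha}\sum_{k\ne l}\frac{u_{kl}^2}{\sin^2(\theta_{kl}/2)} .$$
Choose real representatives of the $x_k$, and put $h_k(\tau)=1/\sinh\frac{\tau-ix_k}2$. The addition formula for $\coth$ gives
$$\frac{K_\tau(x_k)-K_\tau(x_l)}{\sin\frac12(x_k-x_l)}=-\Im\big[h_k(\tau)h_l(\tau)\big],$$
$$\sum_kh_k(\tau)\overline{h_k(\sigma)}=n\frac{m_\tau+\overline{m_\sigma}}{\sinh\frac{\tau+\sigma}2},\qquad\sum_kh_k(\tau)h_k(\sigma)=n\frac{m_\tau-m_\sigma}{\sinh\frac{\sigma-\tau}2}.$$
Add the nonnegative terms $k=l$, and use $\Im z\,\Im z'=\frac12\Re(z\overline{z'}-zz')$. We obtain
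$$\log|W_1|\le\frac\alpha4\iint\chi_\tau\chi_\sigma\Big(\frac{|m_\tau+\overline{m_\sigma}|^2}{(\tau+\sigma)^2}+\frac{|m_\tau-m_\sigma|^2}{(\tau-\sigma)^2}\Big)d\sigma\,d\tau .$$
Where $\chi_\tau\chi_\sigma\ne0$, we have $|m_\tau+\overline{m_\sigma}|^2\le4+6(\delta_\tau+\delta_\sigma)$. So the first fraction contributes at most $\alpha\int\chi_\tau(1+3\delta_\tau)\frac{d\tau}\tau$.

The map $\tau\mapsto m_\tau$ extends to a holomorphic map of the right half-plane into itself. By the Schwarz–Pick lemma, the second fraction is at most the first. When $\delta_\sigma\le\delta_\tau$, it is therefore at most
$$\min\big(16\tau^{-2},\ 4\delta_\tau^2(\tau-\sigma)^{-2}\big),$$
whose integral over $\sigma\in\mathbb R$ is $32\delta_\tau/\tau$. The case $\delta_\tau\le\delta_\sigma$ is symmetric. Altogether,
$$\log|W_1|\le\alpha\int\chi_\tau(1+19\delta_\tau)\frac{d\tau}\tau .$$

*Conclusion.* The choice of $\chi$ ensures that $\chi_\tau(1-19\delta_\tau)\ge1-\min(1,40\delta_\tau)$. So (3.5) gives
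$$\big|\mathbb E_n[e^{in\theta_j}P_tf]\big|\le C(nt)^{-\alpha}\,\mathbb E_n\big[Y_jP_t|f|\big].$$
Since $P_t$ is symmetric in $L^2(\nu_n)$ and $f$ is arbitrary, the lemma follows. ∎

*Proof of Proposition 3.2.* We may assume that $\psi$ is a symmetric trigonometric polynomial with $\mathbb E_n\psi^2=1$. Put $I=\mathcal E_n(\psi)$. We claim that for $0<t\le1$,
$$\mathbb E_n\Big[\psi^2\,\frac1n\sum_j|P_te^{in\theta_j}|^2\Big]\le C(nt)^{-2\alpha}(1+t^2I). \tag{3.6}$$
This is trivial for $t\le1/n$, so let $t>1/n$.

In the variable $r=\log n\tau$, write $y(r)=\min(1,40\delta_{j,\tau})$. Let $\tilde y$ equal $y$ where $y>e^{-(1-\alpha)r}$, and $0$ elsewhere. Then $\int(y-\tilde y)\,dr\le C$ and $\tilde y\le\min(1,e^{(1-\alpha)r}y^2)$. It follows that
$$Y_j^2\le Ce^{2\alpha\int\tilde y}\le C+C\int_0^{\log nt}\tilde y(r)e^{2\alpha r}dr\le C+C\int_{1/n}^t(n\tau)^{1+\alpha}\delta_{j,\tau}^2\frac{d\tau}\tau .$$
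By Lemma 3.3 and Jensen's inequality, the left side of (3.6) is at most
$$C(nt)^{-2\alpha}\,\mathbb E_n\Big[P_t(\psi^2)\,\frac1n\sum_jY_j^2\Big].$$
Apply Lemma 2.2 to $\sqrt{P_t\rho}$ with $\rho=(\psi^2+\varepsilon)/(1+\varepsilon)$, use (2.5), and let $\varepsilon\to0$. The last expectation is then at most
$$C+C\int_{1/n}^t(n\tau)^{\alpha-1}(1+\tau^2I)\frac{d\tau}\tau\le C(1+t^2I).$$
This proves (3.6).

By (2.3), $\partial_jP_tV_n=-n^\alpha\Im P_te^{in\theta_j}$. So (3.6) bounds both $\mathbb E_n[\psi^2(P_tV_n)^2]$ and $\frac1n\mathbb E_n[\psi^2|\nabla P_tV_n|^2]$ by $Ct^{-2\alpha}(1+t^2I)$. Finally,
$$\mathbb E_n[\psi^2V_n]=\mathbb E_n[\psi^2P_\tau V_n]+\int_0^\tau\mathcal E_n(\psi^2,P_tV_n)\,dt .$$
By the Cauchy–Schwarz inequality, the right side has modulus at most
$$C(1+\tau\sqrt I)\Big(\tau^{-\alpha}+\sqrt I\int_0^\tau t^{-\alpha}dt\Big)\le C\tau^{-\alpha}(1+\tau^2I).\qquad∎$$

## 4 Proof of Theorem 1.3

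Rotation by $\pi/n$ changes the sign of $V_n$, so we assume $\mu>0$. Choose $\tau$ in (3.2) so that $C\mu\tau^{2-\alpha}=1$. For large $\mu$ this gives $-\lambda_{n,0}(\mu)\le C\mu^{2/(2-\alpha)}$, and $2/(2-\alpha)=\beta/(\beta-1)$.

For the other bound we construct a trial state. Define $\Phi^n_\tau$ modulo $2\pi$ by substituting $z_n$ for $e^{i\varphi}$ and $S_k$ for $a_k$ in (1.1). Then $\partial_k\Phi_\tau^n(y)=K_\tau(\theta_k-y)$ and $\dot\Phi^n_\tau=-n\Im m_\tau$.

**Lemma 4.1.** *For $|x|\le\tau\le1$,*
$$\mathbb E_n\exp\big(in\theta_1-i\Phi^n_\tau(\theta_1+x)\big)=\gamma_nK_\tau(x)^\alpha+O\big(1/(n\tau)\big).$$

*Proof.* For any $\tau>0$ with $\tau\ge|x|$, call the exponential $F$ and its mean $A(\tau)$. Write $m=m_\tau(\theta_1+x)$, so that $\dot A=in\,\mathbb E_n[F\,\Im m]$. Put
$$\kappa=\partial_\tau\log K_\tau(x)=\coth\tau-K_\tau(x).$$
We apply (3.1) with $v=K_\tau(\cdot-x)$. The identities
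$$K_\tau^2=K_\tau\coth\tau-\dot K_\tau,\qquad 2\dot c_\tau=1-c_\tau^2,\qquad (c_\tau(y)-c_\tau(y'))\cot\tfrac{y-y'}2=i\big(c_\tau(y)c_\tau(y')-1\big)$$
give
$$D_vF=-inF\,\Re(\kappa m-\dot m),$$
$$R_v=-\frac{n^2}\alpha\Im m-\frac{n^2}{2\alpha}\Im\big[(m-1)^2\big]+n\Big(1-\frac1\alpha\Big)\Im\dot m-v'(0).$$
By (2.7), and by Lemma 2.2 with $\psi=1$,
$$|\dot A-\alpha\kappa A|\le C\,\mathbb E_n\Big[\frac{|m-1|}\tau+|\dot m|+n|m-1|^2\Big]+\frac C{n\tau^2}\le\frac C{n\tau^2}.$$
Since $K_\tau(x)\ge c/\tau$, the derivative of $A(\tau)K_\tau(x)^{-\alpha}$ is $O(\tau^{\alpha-2}/n)$. This function tends to $\gamma_n$ as $\tau\to\infty$. Integrating from infinity proves the lemma. ∎

Let $\ell$ be an integer with $1\le\ell\le c_0n$, where $c_0$ is a small constant, and put $\tau=1/\ell$. Fix a nonzero smooth function $\xi$ with values in $[0,1]$ and support in $(-1,1)$. For $1\le a\le\ell$, let $y_a=2\pi a/\ell$ and $\xi_a(y)=\xi(\ell(y-y_a))$. These functions on $\mathbb T$ have disjoint supports.

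Sample $\theta$ from $\nu_n$. Given $\theta$, sample independent signs $\zeta_a$ with means $-\frac12\sin\Phi_\tau^n(y_a)$. Then move all particles by the diffeomorphism
$$f(y)=y+\frac1n\sum_a\zeta_a\xi_a(y),\qquad |f'-1|\le C\ell/n\le\tfrac12,\qquad|f''|\le C\ell^2/n .$$
Let $\rho$ be the density of $(f(\theta_j))_j$ with respect to $\nu_n$. It is smooth, positive and symmetric.

**Lemma 4.2.** *If $c_0$ is small enough, then $\mathbb E_n[\rho V_n]\ge c\ell^\alpha$ and $\mathcal E_n(\sqrt\rho)\le C\ell^2$.*

*Proof.* Averaging over the signs gives
$$n^{-\alpha}\mathbb E_n[\rho V_n]=\oint\cos(ny)\cos\Big(\sum_a\xi_a(y)\Big)+\frac12\sum_a\mathbb E_n\big[\sin\xi_a(\theta_1)\,\sin n\theta_1\,\sin\Phi^n_\tau(y_a)\big].$$
The first term is $O(\ell/n)$, by integration by parts. The exponential in Lemma 4.1 is rotation invariant, so conditioning on $\theta_1$ does not change its mean. For $|y-y_a|\le\tau$, this gives
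$$\mathbb E_n\big[\sin n\theta_1\sin\Phi^n_\tau(y_a)\,\big|\,\theta_1=y\big]=\gamma_nK_\tau(y_a-y)^\alpha\sin^2(ny)+O(\ell/n).$$
Thus $n^{-\alpha}\mathbb E_n[\rho V_n]\ge c(\ell/n)^\alpha-C\ell/n$. As $\alpha<1$, the first bound follows.

For the second bound, write $\rho=\sum_\zeta\rho_\zeta$, where
$$\rho_\zeta(f(\theta))=\mathbb P(\zeta\mid\theta)\,e^{-G(\theta)},\qquad e^{G(\theta)}=\frac{\nu_n(f(\theta))}{\nu_n(\theta)}\prod_kf'(\theta_k).$$
Since $|\nabla\rho|^2/\rho\le\sum_\zeta|\nabla\rho_\zeta|^2/\rho_\zeta$, we have
$$\mathcal E_n(\sqrt\rho)\le\frac Cn\,\mathbb E\big[|\nabla\log\mathbb P(\zeta\mid\theta)|^2+|\nabla G|^2\big].$$
Given $\theta$, the vectors $\nabla\log\mathbb P(\zeta_a\mid\theta)$ are independent and centred. So the first term has mean at most $C\sum_{a,k}\mathbb E_nK_\tau(\theta_k-y_a)^2\le Cn\ell^2$. Next,
$$\partial_kG=\frac{f''(\theta_k)}{f'(\theta_k)}+\frac1\alpha\sum_{l\ne k}\Big[f'(\theta_k)\cot\frac{f(\theta_k)-f(\theta_l)}2-\cot\frac{\theta_{kl}}2\Big].$$
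With $x=\theta_{kl}\in[-\pi,\pi]$, we claim that the bracket equals
$$(f'(\theta_k)-1)\,\Im c_\tau(x)+O\big(\ell K_\tau(x)/n\big).$$
For $|x|\le\tau$, Taylor's formula shows that the bracket is $O(\ell^2/n)$. So is the first term just displayed, while $K_\tau(x)\ge c\ell$. For $|x|>\tau$, the bracket is $(f'(\theta_k)-1)\cot\frac x2+O(1/(nx^2))$. In this range $\cot\frac x2-\Im c_\tau(x)=O(\tau/x^2)$ and $K_\tau(x)\ge c\tau/x^2$. This proves the claim.

Summing over $l$ gives $|\partial_kG|\le C\ell(1+|m_\tau(\theta_k)|)$. By Lemma 2.2, $\mathbb E|\nabla G|^2\le Cn\ell^2$. ∎

The variational principle now gives $\lambda_{n,0}(\mu)\le C\ell^2-c\mu\ell^\alpha$. Take $\ell=\lfloor\varepsilon\mu^{1/(2-\alpha)}\rfloor$ with a small constant $\varepsilon\le c_0$. If $\mu_0$ is large and $\mu_0\le\mu\le n^{2-\alpha}$, then $1\le\ell\le c_0n$, and we get $\lambda_{n,0}(\mu)\le-c\mu^{2/(2-\alpha)}$. This proves Theorem 1.3. ∎

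## 5 A factorisation identity

This section proves (2.4), and uses no result from Sections 2.2–4. For the rational Dunkl Laplacian $\Delta_k$, Rösler [19] proved that $e^{-\Delta/2}e^{\Delta_k/2}$ preserves positivity, by reducing to a minimum principle in one variable. We follow her strategy on the torus, where the one-variable kernel is expressed through theta functions. The holomorphic extension of the symmetric semigroup was studied in [20], and a related positivity theorem for the Opdam–Cherednik kernel is proved in [21].

**Proposition 5.1.** *For each $t>0$ there is a Markov operator $\Lambda_t$ on $C(\mathbb T^n)$ such that*
$$P_t=e^{(\alpha t/n)\Delta}\,\Lambda_t .$$
*Consequently $P_t$ is a Markov operator, and (2.4) holds.*

*Proof.* Write $\mathcal L_n=\frac\alpha n\Delta+\frac1n\sum_{j<l}D_{jl}$. In the coordinates $\theta_j=y+x$, $\theta_l=y-x$, the operator $D_{jl}$ acts only on $x$, as
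$$Df(x)=\cot x\,f'(x)-\frac{f(x)-f(-x)}{2\sin^2x}.$$
Multiplying both sides by $\sin^2x$, one checks that for $k\ge0$,
$$De^{ikx}=-ke^{ikx}-2\sum_{a,a'\ge1,\ a+a'=k}a\,e^{i(a-a')x}. \tag{5.1}$$
Negative $k$ are obtained by conjugation.

For $r>0$ let $D^r=e^{-r\partial_x^2}De^{r\partial_x^2}$. It is given by (5.1) with an extra factor $q^{2aa'}$ in the sum, where $q=e^{-2r}$. Comparing Fourier coefficients, we find that on trigonometric polynomials
$$D^rf(x)=\text{p.v.}\int_0^{2\pi}N\Big(\frac{x-x'}2,-\frac{x+x'}2\Big)\big(f(x')-f(x)\big)\frac{dx'}{2\pi},$$
$$N(v,v')=\frac1{2\sin^2v}-4\sum_{a,a'\ge1}a\,q^{2aa'}\cos(2av+2a'v').$$

We show that $N\ge0$. Let $\vartheta$ be the odd Jacobi theta function with nome $q$. The classical expansion [25, Chapter XXI]
$$R(v,v'):=\frac{\vartheta'(0)\,\vartheta(v+v')}{\vartheta(v)\,\vartheta(v')}=\cot v+\cot v'+4\sum_{a,a'\ge1}q^{2aa'}\sin(2av+2a'v')$$
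gives
$$N=-\tfrac12\partial_vR=\tfrac12R\cdot\big(\zeta(v)-\zeta(v+v')\big),\qquad\zeta=\vartheta'/\vartheta .$$
By Jacobi's imaginary transformation and the product formula, $\vartheta(v)$ is a positive multiple of
$$e^{-v^2/(2r)}\sinh\frac{\pi v}{2r}\prod_{k\ge1}\big(1-e^{-\pi(k\pi-v)/r}\big)\big(1-e^{-\pi(k\pi+v)/r}\big).$$
Every factor is positive and log-concave on $(0,\pi)$. So the $\pi$-periodic function $\zeta$ decreases on $(0,\pi)$.

By periodicity we may take $v,v'\in(0,\pi)$. If $v+v'<\pi$, then $R>0$ and $\zeta(v)\ge\zeta(v+v')$. If $v+v'>\pi$, then $R<0$ and $\zeta(v)\le\zeta(v+v'-\pi)$. In both cases $N\ge0$, and the remaining cases follow by continuity. In particular, $D^rf(x)\ge0$ whenever a real trigonometric polynomial $f$ attains its minimum at $x$.

Now define $\Lambda_t=e^{-(\alpha t/n)\Delta}P_t$ on trigonometric polynomials. Since $\partial_j^2+\partial_l^2=\frac12(\partial_x^2+\partial_y^2)$,
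$$\partial_t\Lambda_tf=\frac1n\sum_{j<l}D_{jl}^{\alpha t/(2n)}\Lambda_tf .$$
For real $f$, the right side is nonnegative at every point where $\Lambda_tf$ attains its minimum. So $\min\Lambda_tf$ is nondecreasing in $t$. As $\Lambda_t1=1$, the operator $\Lambda_t$ extends by density to a Markov operator on $C(\mathbb T^n)$.

Finally, translating the Gaussian kernel of $e^{(\alpha t/n)\Delta}$ by $iu$ multiplies its modulus by $e^{n|u|^2/(4\alpha t)}$. Together with $|\Lambda_tf|\le\Lambda_t|f|$, this gives (2.4). ∎
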